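# The Price of Forgetting: Limits of Federated Learning with Uncoded Frames over Lossy LoRa Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedLoRa compensates for lost uplink frames by dividing each received update by its delivery probability. We ask how much a better server could gain when frames are lost independently and clients do not code across frames. The answer depends on the number $C$ of bits that the server retains during the whole training, compared with the mean number $N_{\rm lost}$ of frames lost in one round. Consider $N$ equally weighted clients, a common error rate $p\le1/2$, and $K\ge2$ rounds. On a random family of quadratic objectives, we prove that $C$ bits remove at best a fraction $\Theta(\min\{1,C/N_{\rm lost}\})$ of the optimality gap, with absolute constants. On this family, rescaling is therefore optimal, including its leading constant, when $K\to\infty$ and $C=o(N_{\rm lost})$. For smooth convex objectives with bounded gradients, we show that the erasure term of the FedLoRa bound can be improved by a factor of order $\sqrt N$. No more is possible when $C\ll N_{\rm lost}$ and $K\ll pN$, unless the improved term already exceeds the trivial error bound. The lower bounds allow unlimited computation and extend to unequal weights and error rates.**

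## I. Introduction

In federated machine learning (FML) over LoRa, a model update spans many short frames, and some of them never reach the gateway. Busacca *et al.* [1] proved that training converges anyway if the server divides what it receives from client $i$ by $1-CER_i$, where $CER_i$ is that client's component error rate. The erasures then add a term proportional to $CER_i/(1-CER_i)$ to their convergence bound.

This term is not forced by the channel alone. After $K$ transmissions, a component has never been delivered with probability only $CER_i^K$. MIFA [2] and FedVARP [3] exploit repeated deliveries by storing an update for every client. The FedLoRa server stores only the model, so it cannot tell a new contribution from one that it has already counted. **How much must a server remember before it can do noticeably better than rescaling?**

Existing results leave this question open. ClusterFedVARP [3] reduces storage, but gives an upper bound under a clustering assumption. The lower bounds for unavailable clients in [2], [4] do not restrict storage. Arjevani [5] limits variance reduction by hiding the identity of the sampled function, whereas a polling gateway knows every sender.

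The closest techniques concern Gap-Hamming and its extensions [6]–[8], which treat two parties. The general composition theorem of [8] also loses an additive constant number of bits per coordinate, which is the whole scale of our problem. Here each round acts as a party, the parties see correlated inputs, and the squared error to be certified decreases as $1/K$.

This paper makes the following contributions, for independent erasures and no coding across frames:

• We prove a lower bound, on quadratic objectives, for every server that retains $C$ bits. It is exact at $C=0$ and decreases linearly in $C$, with an absolute constant, for all weights, error rates and numbers of rounds (Theorem 1). To our knowledge, it is the first result showing that rescaling has the optimal constant among arbitrary servers with limited memory.

• We show that the linear decrease has the right order for $K\ge2$, equal weights and a common error rate at most $1/2$. No logarithmic factor is lost (Theorem 2).

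• We prove a lower bound for smooth convex objectives with bounded gradients, when the retained bits and the number of rounds are small relative to the network. It matches the erasure term of a standard accelerated method, up to truncation at the trivial error bound (Theorem 3).

## II. Background on FedLoRa

There are $N\ge2$ clients with positive weights $\alpha_i$ summing to one. The goal is to find a minimizer $w^*$ of $F=\sum_i\alpha_if_i$ over a convex set $\mathbb W\subset\mathbb R^d$ of diameter $D$. Write $p_i=CER_i\in(0,1)$ and $q_i=1-p_i$.

In each round the server broadcasts the model, and the clients take local gradient steps. The server adds each received component of client $i$'s update with weight $\alpha_i/q_i$ and projects onto $\mathbb W$. Let $G$ bound the gradient norms. Whatever the learning rates, the right-hand side of [1, Theorem 1] contains a contribution of order at least

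$$GD\sqrt{\frac1K\sum_i\alpha_i\frac{p_i}{q_i}}. \tag{1}$$

Our results use the quantities

$$n_i=p_i+Kq_i,\qquad U=\sum_i\frac{\alpha_i^2p_i}{Kq_i},\qquad V=\sum_i\frac{\alpha_i^2p_i}{n_i},\qquad \Lambda=\max_i\frac{\alpha_i^2}{n_i}.$$

Note that $n_i\ge1$ and

$$V\le U\le\Big(1+\max_i\frac{p_i}{Kq_i}\Big)V. \tag{2}$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants.

## III. Federated Learning with a Retention Budget

### A. The Model

All parties know the weights and error rates. They may share randomness that is independent of the data and the erasures.

**Assumption 1 (Erasures).** *In each round, every client splits its $d$ components into $d/B$ frames of $B$ components. The packing is fixed or drawn from the shared randomness. Each frame of client $i$ is lost with probability $p_i$, independently of everything else. The downlink is reliable.*

**Assumption 2 (No coding across frames).** *When $f_i$ is a sum of functions of single components, a frame's content is determined by the broadcasts so far, the shared randomness, and the terms of $f_i$ for that frame's components.*

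Assumption 2 allows any number of local gradient steps, as well as componentwise momentum or control variates. For $B=d$ it imposes no restriction, and the model becomes random client participation.

**Assumption 3 (Budget).** *The server keeps a log $\Pi=(\Pi_1,\dots,\Pi_K)$. In round $k$ it reads the earlier entries and the frames just received, including their senders and indices. It computes freely, appends a word $\Pi_k$ from a finite prefix-free binary code, and discards the frames. The code and the broadcasts depend only on the earlier entries and the shared randomness. On every input, the expected length of $\Pi$ is at most $C$. The output has the form*

$$\hat w=\sum_{k=1}^K h_k(\text{frames received in round }k,\ \Pi), \tag{3}$$

*where the $h_k$ are arbitrary and may use the shared randomness.*

A server that carries $M$ bits of state between rounds has budget at most $KM$. Acknowledgments are allowed, but must be computed from the log. Form (3) includes every function of the log. It also gives the server a free accumulator of infinite precision, which is read only as the final output.

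We call a network *homogeneous* if $\alpha_i=1/N$ and $p_i=p$ for all $i$. In that case we write $q=1-p$, and $N_{\rm lost}=pNd/B$ is the mean number of frames lost per round.

### B. Limits on Convergence

Fix $\mu,\zeta>0$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm1\}^d$, and define on $\mathbb R^d$

$$f_i(w)=\frac\mu2\|w\|^2-\langle\theta_i,w\rangle,\qquad \theta_i=\frac{\zeta x_i}{\sqrt d}. \tag{4}$$

Gradients are exact. Let $\mathcal R(C)$ be the infimum of $\mathbb E[F(\hat w)-F(w^*)]$ over all schemes satisfying Assumptions 1–3. The expectation includes the random signs.

**Theorem 1.** *There is an absolute constant $c_0$ such that*

$$\mathcal R(C)\ \ge\ \frac{\zeta^2}{2\mu}\Big(V-c_0\,\Lambda\,\frac{BC}{d}\Big).$$

*Equality holds for $C=0$. Averaging the rescaled gradients over the $K$ rounds has expected gap $\zeta^2U/(2\mu)$ for every choice of signs.*

The lower bounds are proved in the Appendix, and the matching schemes are in Section IV. In a homogeneous network, Theorem 1 reads

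$$\mathcal R(C)\ge\frac{\zeta^2}{2\mu}\cdot\frac{p}{N(p+Kq)}\Big(1-c_0\frac{C}{N_{\rm lost}}\Big).$$

By (2), rescaling is thus within a factor $1+o(1)$ of optimal when $Kq/p\to\infty$ and $C=o(N_{\rm lost})$. The next result shows that $N_{\rm lost}$ is the correct scale.

**Theorem 2.** *In a homogeneous network with $p\le1/2$ and $K\ge2$, every integer $C\ge0$ satisfies*

$$\frac1{32}\min\Big\{1,\frac{C}{N_{\rm lost}}\Big\}\ \le\ 1-\frac{\mathcal R(C)}{\mathcal R(0)}\ \le\ \min\Big\{1,\frac{c_0C}{N_{\rm lost}}\Big\}.$$

*If the packing is the same in all rounds and $C\ge Nd/(Bq)$, then $\mathcal R(C)=\zeta^2p^K/(2\mu N)$.*

We now turn to the convex setting of [1]. Let $\mathbb W$ be the ball of diameter $D$ centered at the origin. Let $\mathcal F$ be the class of instances in which every $f_i$ is convex and $L$-smooth, $\|\nabla f_i\|\le G$ on $\mathbb W$, and $w^*$ is interior to $\mathbb W$. Gradients are again exact.

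**Theorem 3.** *Consider schemes satisfying Assumptions 1–3 whose output lies in $\mathbb W$ and is a function of the log and the shared randomness.*

*(a) There is an absolute constant $c_1>0$ such that, if $\Lambda(BC/d+K)\le c_1V$, every such scheme has*

$$\sup_{\mathcal F}\ \mathbb E[F(\hat w)-F(w^*)]\ \gtrsim\ \min\{GD\sqrt V,\ LD^2\}.$$

*(b) One such scheme, with budget $Kd\big\lceil\log_2\big(3+2\sqrt{d/(KU)}/\min_iq_i\big)\big\rceil$, has*

$$\sup_{\mathcal F}\ \mathbb E[F(\hat w)-F(w^*)]\ \lesssim\ GD\sqrt U+\frac{LD^2}{K^2}.$$

The truncation in (a) is necessary, since every point of $\mathbb W$ has gap at most $LD^2/2$.

For a homogeneous network with $p\le1/2$, the condition in (a) is $C+Kd/B\le c_1N_{\rm lost}$. The scheme in (b) meets it when $KB\log(Nd/p)$ is at most a small constant times $pN$. For budgets between these two limits, the minimax gap is

$$\Theta\Big(GD\sqrt{\frac{p}{NK}}\Big)$$

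whenever this quantity lies between $LD^2/K^2$ and $LD^2$. In that range, (1) can be improved by a factor of order $\sqrt N$ and no more.

## IV. Matching Schemes

For the objectives (4), the gap equals $\|\mu\hat w-\sum_i\alpha_i\theta_i\|^2/(2\mu)$. In Sections IV-A and IV-B the server always broadcasts $0$ and the clients send gradients, so each delivered component reveals one sign.

The server estimates each sign by a weighted sum of its received copies, which fits form (3). The weights do not depend on the signs, so the errors of different clients are uncorrelated.

### A. Rescaling

The number of received copies of a sign of client $i$ is binomial with parameters $K$ and $q_i$. Giving each copy weight $1/(Kq_i)$ is the rescaling rule of [1]. It is unbiased with variance $p_i/(Kq_i)$, independently across clients, and yields the value $U$ in Theorem 1.

Weight $1/n_i$ gives mean squared error $(p_i^2+Kp_iq_i)/n_i^2=p_i/n_i$. This yields $V$ with an empty log.

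### B. Recording Deliveries

Consider a homogeneous network with $p\le1/2$ and $K\ge2$, and let $b=\lceil1/(8p)\rceil$. Split $\min\{Cb,Nd/B\}$ frames of the first round into at most $C$ blocks of at most $b$ frames. For each block, log one bit saying whether all its frames arrived.

For a sign in an intact block, use its first copy and incur no error. For a sign in a damaged block, use rounds $2,\dots,K$ with weight $1/(p+(K-1)q)$. Its mean squared error is

$$\frac p{p+(K-1)q}\le(1+q)\frac{p}{p+Kq}.$$

All remaining signs use weight $1/(p+Kq)$.

A block is damaged with probability at most $bp$. If $b=1$, then $bp(1+q)=1-q^2\le3/4$. If $b>1$, then $p<1/8$ and $bp\le1/4$, so $bp(1+q)\le1/2$. The error therefore falls by at least a quarter on a fraction at least $\min\{1,C/(8N_{\rm lost})\}$ of the signs. This proves the left inequality of Theorem 2. The right inequality follows from Theorem 1.

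With a fixed packing, the server can instead log one bit per round for each frame that has not yet arrived, and count only first copies. The expected log length is at most $Nd/(Bq)$, and the mean squared error per sign is $p^K$. This is optimal because a sign that is never delivered remains uniform given everything the server has seen.

### C. Convex Objectives

Theorem 3(b) is a standard application of accelerated stochastic approximation; compare [9, Sec. 7]. Lan's method [10] minimizes a convex $L$-smooth function over a compact convex set of diameter $D$. From $K$ conditionally unbiased gradient estimates of variance at most $\sigma^2$, taken at feasible points, it returns a feasible point with expected gap $\lesssim LD^2/K^2+\sigma D/\sqrt K$.

The sum of the received gradient components, with weights $\alpha_i/q_i$, is unbiased and has variance at most $G^2KU$. Its coordinates are at most $G/\min_iq_i$ in absolute value. Round each coordinate without bias to an adjacent multiple of $G\sqrt{KU/d}$ and log the result. This adds variance at most $G^2KU/4$ and fits the stated budget. Running Lan's method on the logged vectors proves (b).

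## V. Implications for LoRa Networks

At the target error rate of [1], $p=0.1$, and with five rounds, $U/V\approx1.022$. On the family (4), a server with $C=o(N_{\rm lost})$ can thus reduce the gap of rescaled averaging by only about 2%.

The lower bounds concern very large networks. A server that stores a 32-bit model has budget $32dK$, which is small relative to $N_{\rm lost}$ when $N\gg32BK/p$. We have not optimized $c_0$.

The experiments of [1] are on the other side of the threshold. With 42 nodes and 257 frames per model, a full delivery bitmap takes about 1.35 kB, against 62 kB for the model. At that size our lower bounds impose no obstacle, and Theorem 2 suggests recording deliveries. We have proved the resulting gain for the family (4), not for neural networks.

## VI. Conclusions

We have bounded what a server can gain over the rescaling rule of FedLoRa, under independent erasures and without coding across frames. On the quadratic family, in homogeneous networks with error rate at most $1/2$, a constant relative gain costs on the order of one bit per frame lost in a single round. Well below that budget, rescaling has the optimal leading constant as the number of rounds grows. Coding across frames, error rates that adapt during training, and the exact threshold for error rates close to one are not covered.

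## Appendix

### A. Notation and the Scalar Inequality

Information is measured in nats. In Appendices A–C there is one component, so $x$ is uniform on $\{\pm1\}^N$. Independently for all $i$ and $k$, let $Y_i^k=0$ with probability $p_i$, and $Y_i^k=x_i$ otherwise. The entry $\Pi_k$ is drawn from a kernel $W_k(\cdot\mid\Pi_{<k},Y^k)$ on a finite alphabet.

Let $S=\sum_i\alpha_ix_i$ and $\mathcal I=I(Y;\Pi\mid x)$. Let $\mathcal A$ be the linear space of random variables $\sum_kh_k(Y^k,\Pi)$.

**Proposition 1.** *Every $\hat S\in\mathcal A$ satisfies $\mathbb E(S-\hat S)^2\ge V-c_0\Lambda\mathcal I$.*

The proof approximates the residual of the best linear estimator by a variable that is exactly orthogonal to $\mathcal A$. This is a discrete form of the score argument behind the van Trees inequality [11]. The conditional information cost and the product structure of transcripts follow [12], [13].

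Mixing each kernel with a vanishing amount of the uniform distribution changes both sides continuously. We may therefore assume that all kernels are strictly positive. Define

$$\delta_i^k=\frac{\mathbf 1\{Y_i^k=0\}}{p_i},\qquad J_i=\frac{n_i}{p_i},\qquad\beta_i=\frac{\alpha_i}{J_i},$$

$$\psi_i=x_i\Big(1+\sum_k(\delta_i^k-1)\Big)=J_ix_i-\frac1{p_i}\sum_kY_i^k. \tag{5}$$

The $\psi_i$ are independent and centered, and $\mathbb E\psi_i^2=J_i$. Thus $\Psi=\sum_i\beta_i\psi_i$ satisfies

$$\mathbb E\Psi^2=V,\qquad S-\Psi\in\mathcal A. \tag{6}$$

Fix a log $\pi$. For $z\in\{-1,0,1\}^N$, let $\ell_k(z)$ be the mean of $W_k(\pi_k\mid\pi_{<k},y)$ when $y$ is obtained by applying the erasures to $z$. Put $P_k=\ell_1\cdots\ell_k$ and $P=P_K$. As a function of $\pi$, $P(z)$ is a probability distribution with prefix marginals $P_k(z)$.

Given $(x,\Pi)$, the vectors $Y^1,\dots,Y^K$ are independent, because their joint weight factors over $k$. The conditional law of $Y^k$ depends only on $x$ and $\Pi_{\le k}$. Let $x^{i,0}$ be $x$ with coordinate $i$ set to zero. Bayes' rule gives

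$$m_i^k:=\mathbb E[\delta_i^k\mid x,\Pi]=\frac{\ell_k(x^{i,0})}{\ell_k(x)}.$$

Write $\lambda_i^k=\ln m_i^k$, and define a norm on $\mathbb R^K$ by

$$\|\lambda\|_*=\max\Big\{\|\lambda\|_2,\ \max_k|\lambda^1+\dots+\lambda^k|\Big\}\le\|\lambda\|_1.$$

Let $\rho_i$ be the larger of the two values of $\|\lambda_i\|_*$ obtained by setting $x_i=\pm1$, with $\Pi$ and the other signs fixed. Finally, set

$$t_i=\min\{1,(2-2\rho_i)_+\},\qquad v_i=t_i\prod_km_i^k,\qquad Z_i=x_iv_i\Big(1+\sum_k\Big(\frac{\delta_i^k}{m_i^k}-1\Big)\Big).$$

The cutoff $t_i$ does not depend on $x_i$, and $0\le v_i\le e$.

### B. Four Lemmas

**Lemma 1.** *$Z_i$ is orthogonal to $\mathcal A$. Moreover, $\mathbb EZ_i\psi_i=J_i\mathbb Ev_i$, and $\mathbb EZ_i\psi_j=0$ for $j\ne i$.*

*Proof.* Conditional independence gives $\mathbb E[Z_i\mid x,Y^k,\Pi]=x_iv_i\delta_i^k/m_i^k$. Multiplying by the probability of $(x,Y^k=y,\Pi=\pi)$ gives

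$$2^{-N}x_i\,t_i\,\delta_i^k\,\Pr(Y^k=y\mid x)\,W_k(\pi_k\mid\pi_{<k},y)\prod_{k'\ne k}\ell_{k'}(x^{i,0}).$$

This vanishes unless $y_i=0$, and in that case it is odd in $x_i$. Summing over $x$ shows that $\mathbb E[Z_i\mid Y^k,\Pi]=0$.

By (5), it follows that $\mathbb EZ_i\psi_j=J_j\mathbb E[x_ix_jv_i]$. For $j\ne i$ this is zero, since $P(x)v_i=t_iP(x^{i,0})$ does not depend on $x_i$. □

**Lemma 2.** $\displaystyle\ \mathbb E(Z_i-\psi_i)^2\lesssim\frac{n_i}{p_i^2}\sum_kI(\delta_i^k;\Pi\mid x).$

*Proof.* We drop the index $i$. Let $\varphi(u)=u\ln u-u+1$. We use four elementary facts:

- $\varphi(e^\lambda)\gtrsim\min\{\lambda^2,1\}$;
- $\varphi(u)\gtrsim1+u$ if $|\ln u|\ge1/2$;
- $\varphi(u)\gtrsim(u-1)^2$ if $|\ln u|\le1/2$;
- $u-1\le\varphi(u)+1$.

Write $\mathbb E_x$ and $\Pr_x$ for conditioning on $x$, and put $\epsilon(x)=\sum_k\mathbb E_x\varphi(m^k)$. The divergence of $\mathrm{Ber}(pm)$ from $\mathrm{Ber}(p)$ is at least $p\varphi(m)$, so

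$$\mathbb E\epsilon(x)\le\frac1p\sum_kI(\delta^k;\Pi\mid x). \tag{7}$$

We first show that the cutoff is rarely used; the argument is related to the Hellinger inequality of [14]. Given $x$, the products $u_k=m^1\cdots m^k$ form a martingale of mean one. Let $\kappa$ be the first $k$ at which $\|(\lambda^1,\dots,\lambda^k,0,\dots,0)\|_*>1/2$, or $K$ if there is none. Since $u_{k-1}\le e^{1/2}$ for $k\le\kappa$, telescoping gives

$$\mathbb E_x\varphi(u_\kappa)=\sum_k\mathbb E_x\big[\mathbf 1\{k\le\kappa\}\,u_{k-1}\varphi(m^k)\big]\le2\epsilon(x). \tag{8}$$

Let $\mathcal B_x$ be the set of logs for which $\|\lambda\|_*>1/2$ at $x$. On this set, either $|\ln u_\kappa|>1/2$, or else $u_\kappa\le e^{1/2}$ and $\sum_k\varphi(m^k)\gtrsim1$. Hence

$$\mathbb E_x[(1+u_\kappa)\mathbf 1_{\mathcal B_x}]\lesssim\epsilon(x).$$

Let $Q$ be the distribution $P(x^{i,0})$ on logs. Then $Q(\mathcal B_x)=\mathbb E_x[u_\kappa\mathbf 1_{\mathcal B_x}]$. The vector $x'$ obtained by flipping $x_i$ has the same $Q$, and outside $\mathcal B_x$ we have $P(x)\le e^{1/2}Q$. The event $\mathcal B=\{\rho>1/2\}=\mathcal B_x\cup\mathcal B_{x'}$ therefore satisfies

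$$\Pr\nolimits_x(\mathcal B)\le\Pr\nolimits_x(\mathcal B_x)+e^{1/2}Q(\mathcal B_{x'})\lesssim\epsilon(x)+\epsilon(x'). \tag{9}$$

Now put $R=\sum_k(1/m^k-1)$. The conditional variance of $\delta^k/m^k$ is $1/(pm^k)-1$. Together with Lemma 1, this gives

$$\mathbb E(Z-\psi)^2=J\,\mathbb E(v-1)^2+\frac1p\,\mathbb E[v^2R]. \tag{10}$$

Outside $\mathcal B$ we have $v=u_K=u_\kappa$ and $|\ln v|\le1/2$. Thus (8) and (9) give $\mathbb E(v-1)^2\lesssim\mathbb E\epsilon$.

When $v>0$, we have $R\le-\ln u_K+\|\lambda\|_2^2\le2$. Outside $\mathcal B$, the inequality $u^2\ln u\ge u-1$ gives

$$v^2R\le1-u_\kappa+e\|\lambda\|_2^2,\qquad \|\lambda\|_2^2\lesssim\sum_k\varphi(m^k).$$

Since $\mathbb Eu_\kappa=1$,

$$\mathbb E[(1-u_\kappa)\mathbf 1_{\mathcal B^c}]=\mathbb E[(u_\kappa-1)\mathbf 1_{\mathcal B}]\le\mathbb E\varphi(u_\kappa)+\Pr(\mathcal B).$$

So $\mathbb E[v^2R]\lesssim\mathbb E\epsilon$ as well. Substitute into (10), and use $1/p\le J$ and (7). □

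**Lemma 3.** *For $i\ne j$,*

$$|\mathbb EZ_iZ_j|\lesssim\frac{\sqrt{n_in_j}}{p_ip_j}\sum_kI(\delta_i^k;\delta_j^k\mid x,\Pi).$$

*Proof.* By symmetry assume $n_i\le n_j$. Fix the other signs and a log $\pi$. Write $\ell_k(a,b)$ and $P_k(a,b)$ for the values with $a,b\in\{-1,0,1\}$ in positions $i,j$. A *corner* is a pair $\sigma=(a,b)\in\{\pm1\}^2$. It is *active* if $v_iv_j>0$ there. Define

$$\gamma^k(\sigma)=\ln\frac{\ell_k(0,0)\,\ell_k(a,b)}{\ell_k(a,0)\,\ell_k(0,b)},\qquad\Delta_k=\sum_\sigma\sum_{k'\le k}|\gamma^{k'}(\sigma)|,\qquad\Delta=\Delta_K.$$

Let $k^*$ be the largest $k\le K$ with $\Delta_{k-1}\le1$.

We have $\mathbb E[\delta_i^k\delta_j^k\mid x,\Pi]=m_i^km_j^ke^{\gamma^k}$. Hence $\mathbb EZ_iZ_j$ is the average, over the other signs, of $\frac14\sum_\pi T$, where

$$T=\sum_{\sigma=(a,b)}ab\,P(\sigma)\,v_iv_j\Big(1+\sum_k\big(e^{\gamma^k(\sigma)}-1\big)\Big).$$

Let $\iota^k(\sigma)$ be the mutual information of $\delta_i^k$ and $\delta_j^k$ under their conditional law at this $x$ and $\pi$, divided by $p_ip_j$. It suffices to prove

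$$\sum_\pi|T|\lesssim n_i\sum_\pi\sum_{\sigma,k}P(\sigma)\,\iota^k(\sigma). \tag{11}$$

*Step 1: comparing corners.* The quantity $\lambda_i^k(a,b)+\gamma^k(a,b)=\ln(\ell_k(0,0)/\ell_k(a,0))$ does not depend on $b$. The symmetric statement holds for $j$. Therefore flipping $b$ changes $t_i$ by at most $2\Delta$, and flipping $a$ changes $t_j$ by at most $2\Delta$.

Suppose some corner is active and $k\le k^*$. The same identity shows that, at every corner,

$$\Big|\sum_{k'<k}\lambda_i^{k'}\Big|\le2,\qquad\Big|\sum_{k'<k}\lambda_j^{k'}\Big|\le2. \tag{12}$$

These sums equal $\ln(P_{k-1}(0,b)/P_{k-1}(a,b))$ and $\ln(P_{k-1}(a,0)/P_{k-1}(a,b))$. So any two corners satisfy

$$P_{k-1}(\sigma)\le e^8P_{k-1}(\sigma'). \tag{13}$$

*Step 2: bounding the information.* At a given corner and round, put

$$\omega=1-p_im_i,\qquad g=\min\{|\gamma|,1\},\qquad\chi=\frac{g^2}{\omega+g}\le1.$$

We claim that

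$$16\,\iota\ge m_im_j\max\{1,e^\gamma\}\,\chi. \tag{14}$$

The conditional probability that $i$ is erased is $s=p_im_i$. Given also that $j$ is erased, it is $s'=se^\gamma$. Put $\bar s=\max\{s,s'\}$ and $\bar\omega=\max\{1-s,1-s'\}$. Then $\bar sg/2\le|s-s'|\le g$, $\bar\omega\le\omega+g$, and $\bar s+\bar\omega\ge1$. Divergence dominates squared Hellinger distance, so

$$\mathrm{KL}\big(\mathrm{Ber}(s')\,\|\,\mathrm{Ber}(s)\big)\ge\frac{(s-s')^2}4\Big(\frac1{\bar s}+\frac1{\bar\omega}\Big)\ge\frac{(s-s')^2}{4\bar s\bar\omega}\ge\frac{\bar s\chi}{16}.$$

The mutual information is at least $p_jm_j$ times this divergence, which proves (14).

We also have $\omega^k\le\min\{1,\ln(1/p_i)-\lambda_i^k\}$ and $\min\{1,\ln(1/p_i)\}\le2q_i$. Consequently, over any initial segment of rounds on which $\sum_k\lambda_i^k\ge-2$,

$$\sum_k\omega^k\le2+2Kq_i\le4n_i. \tag{15}$$

*Step 3: cancellation.* We show that

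$$|T|\lesssim\sum_{\sigma\text{ active}}P(\sigma)\Big(\min\{\Delta,1\}^2+n_i\sum_k\iota^k(\sigma)\Big). \tag{16}$$

If no corner is active, then $T=0$. Otherwise, suppose first that $\Delta\le1$. The definitions give

$$P(\sigma)v_iv_j=t_i(b)\,t_j(a)\,P(0,0)\,e^{-\sum_k\gamma^k(\sigma)},$$

and $e^{-\sum_k\gamma^k}\big(1+\sum_k(e^{\gamma^k}-1)\big)=1+O(\Delta^2)$. Hence

$$T=P(0,0)\Big[\big(t_i(1)-t_i(-1)\big)\big(t_j(1)-t_j(-1)\big)+O(\Delta^2)\Big].$$

By Step 1, $|T|\lesssim P(0,0)\Delta^2$. At an active corner $P(0,0)\le e^3P(\sigma)$, so (16) follows.

Suppose now that $\Delta>1$, and consider an active corner. There $m_i^km_j^k\ge e^{-2}$ for all $k$. In each round, $|e^\gamma-1|\le\max\{1,e^\gamma\}g$. If $g<\omega/n_i$, this is at most $e\omega/n_i$. Otherwise $\chi\ge g/(2n_i)$, and (14) bounds it by $32e^2n_i\iota$. By (15),

$$\sum_k|e^{\gamma^k}-1|\lesssim1+n_i\sum_k\iota^k.$$

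Since $v_iv_j\le e^2$, this gives (16) again.

*Step 4: summing over logs.* It remains to bound the first term of (16). By the choice of $k^*$,

$$\min\{\Delta,1\}\le\sum_{\sigma'}\sum_{k\le k^*}g^k(\sigma').$$

Let $\sigma$ be active. By (12) and (15), every corner satisfies $\sum_{k\le k^*}(\omega^k+g^k)\le4n_i+3\le7n_i$. The Cauchy–Schwarz inequality then gives

$$\min\{\Delta,1\}^2\le28\,n_i\sum_{\sigma'}\sum_{k\le k^*}\chi^k(\sigma'). \tag{17}$$

For $k\le k^*$ and every $\sigma'$, we claim that

$$P_k(\sigma)\chi^k(\sigma')\lesssim P_k(\sigma)\iota^k(\sigma)+P_k(\sigma')\iota^k(\sigma'). \tag{18}$$

If $|\gamma^k(\sigma)|>1$, then $\chi^k(\sigma)\ge1/2$, and (14) gives $\iota^k(\sigma)\gtrsim1\ge\chi^k(\sigma')$. Otherwise $\ell_k(\sigma)\le e^3\ell_k(0,0)$, while (14) at $\sigma'$ gives

$$\ell_k(0,0)\chi^k(\sigma')\le16\,\ell_k(\sigma')\iota^k(\sigma').$$

Combining these two inequalities with (13) proves (18).

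Both sides of (18) depend only on the prefix $\pi_{\le k}$. The logs that extend this prefix and make $\sigma$ active have total $P(\sigma)$-mass at most $P_k(\sigma)$. Therefore

$$\sum_\pi\mathbf 1\{\sigma\text{ active},\,k\le k^*\}\,P(\sigma)\chi^k(\sigma')\lesssim\sum_\pi\big(P(\sigma)\iota^k(\sigma)+P(\sigma')\iota^k(\sigma')\big).$$

Together with (16) and (17), this proves (11). □

The pairwise terms become small once some clients are revealed. This is the pinning argument of [15], [16], with the information cost in place of the entropy.

**Lemma 4.** *There is a random set $H$ of clients, independent of $(x,Y,\Pi)$, such that $\Pr(i\notin H)$ is the same for all $i$ and at least $3/4$, and*

$$\mathbb E_H\sum_k\Big[\sum_{i\notin H}I(\delta_i^k;\Pi\mid x,Y_H)+\sum_{\substack{i,j\notin H\\ i\ne j}}I(\delta_i^k;\delta_j^k\mid x,\Pi,Y_H)\Big]\le8\,\mathcal I.$$

*Here $Y_H$ contains the observations of the clients in $H$ in all rounds.*

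*Proof.* Let $n=\lfloor N/2\rfloor$. Choose $s$ uniformly in $\{0,\dots,n-1\}$, and then $H$ uniformly among the sets of size $s$.

Fix $k$. By conditional independence of the rounds, we may replace $Y_H$ by $Y_H^k$ in the $k$-th term. Let $\eta(s)$ be the average of $I(\delta_i^k;\Pi\mid x,Y_H^k)$ over $|H|=s$ and $i\notin H$.

Erasures are independent given $x$. So $\eta(s+1)-\eta(s)$ is the corresponding average of $I(\delta_i^k;\delta_j^k\mid x,\Pi,Y_H^k)$, and $\eta$ is nondecreasing. The chain rule gives $\sum_{s<N}\eta(s)=I(Y^k;\Pi\mid x)=:I_k$, and hence $\eta(n)\le2I_k/N$.

The first sum has mean at most $N\eta(n)\le2I_k$. The second has mean at most $N^2\eta(n)/n\le6I_k$. Finally, $\sum_kI_k\le\mathcal I$ because the $Y^k$ are independent given $x$. □

### C. Proof of Proposition 1

Fix $H$ and condition on $(x_H,Y_H)$. The other clients form an instance of the same scalar problem. Let $Z_i^H$, for $i\notin H$, be the variables constructed for that instance. By Lemma 1 they are orthogonal to $\mathcal A$, and for $i\neq j$,

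$$\mathbb E(Z_i^H-\psi_i)(Z_j^H-\psi_j)=\mathbb EZ_i^HZ_j^H.$$

Since $\beta_i\sqrt{n_i}/p_i=\alpha_i/\sqrt{n_i}\le\sqrt\Lambda$, Lemmas 2–4 give

$$\mathbb E_H\,\mathbb E\Big(\sum_{i\notin H}\beta_i(\psi_i-Z_i^H)\Big)^2\lesssim\Lambda\mathcal I.$$

Let $\mathsf P$ be the orthogonal projection onto $\mathcal A$. Then

$$\Pr(1\notin H)\,\mathsf P\Psi=\mathbb E_H\,\mathsf P\sum_{i\notin H}\beta_i(\psi_i-Z_i^H).$$

Jensen's inequality gives $\mathbb E(\mathsf P\Psi)^2\le c_0\Lambda\mathcal I$. By (6), the squared distance from $S$ to $\mathcal A$ is $V-\mathbb E(\mathsf P\Psi)^2$. □

### D. Proof of Theorem 1

Condition on the shared randomness, including the packings. Let $x$ now denote the whole sign array. For component $r$, put $S_r=\sum_i\alpha_ix_{i,r}$, and let $Y^k$ record which signs of that component arrive in round $k$, with their values.

Fix the signs of the other components. The vector $Y^k$ determines which frames carrying component $r$ were lost. The erasures of all other frames are fresh independent randomness. By Assumption 2, the log therefore follows the scalar model.

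Condition the $r$-th coordinate of (3) on $(x,Y,\Pi)$. This cannot increase its squared error. The result lies in $\mathcal A$, because the conditional law of the other erasures in round $k$ depends only on $(Y^k,\Pi)$. Applying Proposition 1 and averaging over the other signs gives

$$\mathbb E\big(S_r-\mu\sqrt d\,\hat w_r/\zeta\big)^2\ge V-c_0\Lambda\mathcal I_r. \tag{19}$$

Here $\mathcal I_r$ is the information, given $x$, between $\Pi$ and the erasure indicators of the frames carrying $r$.

List the indicators of all frames as $\xi_1,\xi_2,\dots$. By independence, for $A\subseteq\{1,\dots,t-1\}$,

$$I(\xi_t;\Pi\mid x,\xi_A)\le I(\xi_t;\Pi\mid x,\xi_{<t}).$$

Each frame carries $B$ components, so the chain rule gives

$$\sum_r\mathcal I_r\le B\,I(\xi;\Pi\mid x). \tag{20}$$

The log is prefix-free, so its entropy is at most its expected length. After averaging over the shared randomness, the right side of (20) is thus at most $BC$. Sum (19) over $r$ and multiply by $\zeta^2/(2\mu d)$. □

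### E. Proof of Theorem 3(a)

We recenter the family (4) so that its minimizer is of the same order as the estimation error. Take $c_1=\min\{1,1/(8c_0)\}$, which ensures $\Lambda\le V$.

*Auxiliary rounds.* For each component $r$, generate $K$ additional scalar rounds with fresh erasures. Put

$$A_k=\sum_i\frac{\alpha_iY_i^k}{n_i},\qquad s^2=\mathrm{Var}(A_k\mid x)=\sum_i\frac{\alpha_i^2p_iq_i}{n_i^2}\le\frac VK.$$

The auxiliary log entry $\tilde A_k$ is an unbiased rounding of $A_k$ to an adjacent multiple of $s$. Given $x$, the integer $\tilde A_k/s$ has variance at most $5/4$. Adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian bounds its entropy by $\frac12\ln(2\pi e(5/4+1/12))<2$.

Let $z_r$ be $\sum_k\tilde A_k$ clipped to $[-1,1]$. Clipping cannot increase the distance to $S_r$, and $S_r-\sum_kA_k=\Psi$.

Since $\mathbb E(\delta_i^k-1)^4\le q_i/p_i^3$, expanding fourth moments gives $\mathbb E\psi_i^4\le32J_i^2+8J_i/p_i^2$. Both $\beta_i^2J_i$ and $\beta_i^2/p_i^2$ are at most $\Lambda$, so

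$$\mathbb E\Psi^4\le3V^2+40\Lambda V\le43V^2.$$

The rounding errors are conditionally independent, centered and bounded by $s$. Their sum has fourth moment at most $3K^2s^4\le3V^2$. Hence

$$\mathbb E(S_r-z_r)^4\le8(43+3)V^2=368V^2. \tag{21}$$

*The instance.* Set

$$\zeta=\min\Big\{\frac G{112},\frac{LD}{220\sqrt V}\Big\},\qquad\nu=\zeta\sqrt V,\qquad\mu=\frac{220\nu}D.$$

Use the objectives (4) with $\theta_i=\zeta(x_i-z)/\sqrt d$, and put $\bar\theta=\sum_i\alpha_i\theta_i$. Then $\mu\le L$. Since $V\le1$, the gradient norms on $\mathbb W$ are at most $110\nu+2\zeta\le G$. On the event $\mathcal G=\{\|\bar\theta\|<110\nu\}$, the minimizer $\bar\theta/\mu$ is interior, so the instance belongs to $\mathcal F$.

*The error.* Fix $r$. Condition on the shared randomness and on the signs and auxiliary entries of the other components. The auxiliary rounds followed by the real rounds form a scalar model with $2K$ rounds, in which $z_r+\mu\sqrt d\,\hat w_r/\zeta$ is a function of the log.

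The auxiliary erasures affect the real rounds only through the auxiliary entries. The information cost is therefore at most $2K+\mathcal I_r$, where $\mathcal I_r$ is now also conditioned on those entries. Inequality (20) holds under this conditioning.

Doubling $K$ does not increase $\Lambda$ and reduces $V$ by at most half. Proposition 1 thus gives

$$\mathbb E\|\mu\hat w-\bar\theta\|^2\ge\zeta^2\Big(\frac V2-c_0\Lambda\Big(2K+\frac{BC}d\Big)\Big)\ge\frac{\nu^2}4.$$

By (21), $\mathbb E\|\bar\theta\|^4\le368\nu^4$. Outside $\mathcal G$ we have $\|\mu\hat w-\bar\theta\|\le2\|\bar\theta\|$, so that event contributes at most $4\cdot368\,\nu^2/110^2<\nu^2/8$. Therefore

$$\mathbb E\big[(F(\hat w)-F(w^*))\mathbf 1_{\mathcal G}\big]\ge\frac{\nu^2}{16\mu}=\frac{D\nu}{3520}\gtrsim\min\{GD\sqrt V,\ LD^2\}.$$

The instance is drawn independently of the real erasures and the shared randomness, so some fixed instance in $\mathcal F$ has at least this expected gap. □
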